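# The Sampling Cost of Training-free LLM Detection: An Exact Trade-off and a Square-root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many large language models (LLMs) can be sampled but do not disclose their token probabilities. We determine how many samples per token an auditor needs to decide whether such a model wrote a given text. Suppose the model has vocabulary size $K$ and positive probabilities at least $\epsilon$, and the unknown alternative source has an entropy gap larger than $\epsilon_2$. Put $R=K\log(e/(K\epsilon))/\epsilon_2$. With $m$ samples per token, the minimax text length is $\exp((1+o(1))R/m)$, provided $m\gg\sqrt R$ and $R/m$ dominates the logarithm of the white-box length. Below a constant multiple of $\sqrt R$ samples per token, every test fails, however long the text. Attribution between two candidate models has no such barrier. Two samples per model and token suffice, and we determine the optimal error exponent, up to constants, for every total budget.

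## 1. Introduction

Training-free detectors judge a text by the probabilities that a language model assigns to its tokens. The models that concern universities, publishers, and compliance offices are often closed. An auditor may be able to submit a prefix and receive a next token, but not its probability.

Radvand, Duenyas, and Tewari (2025), hereafter RDT, give finite-sample guarantees for two audits of a text of length $N$. In *attribution*, the auditor chooses between candidate models. In *detection*, she decides between a model $A$ and an unknown source whose cross-entropy under $A$ differs from the entropy of $A$ by more than $\epsilon_2$.

For closed models, RDT replace each next-token distribution by the empirical distribution of $m$ samples. Their sufficient $m$ for detection is at least of order
$$\max\{(\epsilon_2\epsilon)^{-2},\;K^2\epsilon_2^{-4}\},$$
where $K$ is the vocabulary size and $\epsilon$ is the smallest positive probability. It also increases with $N$.

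**Research gap.** RDT's lower bound concerns text length alone, and we know of no lower bound on the samples needed for their detection problem. It is therefore unclear what withholding probabilities costs the auditor, and whether more text can make up for fewer samples. Example 1 shows the difficulty.

**Example 1 (rare tokens offset by common ones).** Suppose almost all of $A$'s mass lies on tokens of probability $x$. Another source uses tokens of probability $\epsilon\ll x$ half of the time, and tokens of probability $2x-\epsilon$ otherwise. Its log-perplexity is higher by about $\frac12\log(x/2\epsilon)$. Yet a fresh sample from $A$ matches the observed token with probability about $x$ under either source. The auditor must count double matches, and a more careful source can offset those too.

**Main contributions.** Detection is governed by the single quantity
$$R=\frac{K\log(e/(K\epsilon))}{\epsilon_2}.$$

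*An exact trade-off.* The minimax text length $N^*(m)$ satisfies
$$m\log N^*(m)=(1+o(1))\,R$$
in the range specified in Corollary 1. An explicit test attains the leading constant, and no test improves on it. With $m\approx R$, the test matches the order of RDT's white-box error exponent. For $K=128{,}000$, $\epsilon=10^{-38}$, and $\epsilon_2=1$, we have $R\approx10^7$, whereas the earlier sufficient sample size exceeds $10^{76}$.

*A square-root barrier.* Sufficiently long texts can be tested whenever $m>\sqrt R$. If $m\le c\sqrt R$, no additional length helps. The proof constructs two random environments in which the text and the samples have exactly the same joint law.

*The cost of attribution.* For models with average squared Hellinger distance at least $\Delta$, the optimal error exponent with $Q$ samples in total is of order $\min\{N\Delta,\,Q\Delta^2/K\}$. Two samples per model and token already suffice at polynomial text length.

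Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 builds the scores used by the tests of Section 5. Section 6 states the lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2. Literature review

**Zero-shot detection.** DetectGPT, Fast-DetectGPT, and Binoculars compute scores from token probabilities (Mitchell et al. 2023, Bao et al. 2024, Hans et al. 2024). DNA-GPT can work from regenerated continuations instead (Yang et al. 2024). RDT is the closest work, and we adopt its detection problem and sampling protocol.

**Conditional sampling.** Adar (2025) determines the cost of estimating the probability of a binary string from prefix-conditional samples. Price et al. (2026) estimate the total variation distance between autoregressive models. Gerber and Polyanskiy (2024) study testing between distributions known through independent samples. In these problems, the distributions of interest can all be sampled. In detection, the unknown source supplies one token per context and nothing else. Our attribution lower bound extends the random-sign instance of Adar (2025) and Lee and Valiant (2021) to $K$ tokens, using the pairing of Paninski (2008).

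**Polynomial methods.** Polynomial approximation, moment matching, and Poissonized product priors are standard in entropy and support-size estimation (Valiant and Valiant 2011, Jiao et al. 2015, Wu and Yang 2016, 2019). They also explain logarithmic extrapolation limits (Orlitsky et al. 2016). Polyanskiy and Wu (2019) obtain sharp exponents for related problems by complex analysis. Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials, a precursor of our Lemma 2. We use all of these ideas. Our addition is a pair of one-sided approximations and a prior that agree in the leading constant.

Square-root degree barriers are familiar in complexity theory, notably for entropy approximation (Bun et al. 2020). That work repairs an almost valid dual solution by a small correction, following Razborov and Sherstov (2010). Our repair uses polarization, as in signed representations of exchangeable laws (Janson et al. 2016). It must also preserve the requirement that the text be a true sample of the evaluator.

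## 3. Problem Setup and Notation

**Text generation.** Fix a prompt and a vocabulary of size $K$. A *context* is a string of fewer than $N$ tokens. A model assigns an arbitrary next-token distribution to each context. Along the text $Y_1,\dots,Y_N$, we write $p_n^A$ and $p_n^B$ for the distributions of models $A$ and $B$ at position $n$. Define
$$h_N(B,A)=\frac1N\sum_{n=1}^N\sum_y p_n^B(y)\log\frac1{p_n^A(y)},\qquad d^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}.$$

**Assumption 1 (probability floor).** Every positive next-token probability of $A$ and $B$ is at least $\epsilon$. The source $B$ emits only tokens that have positive probability under $A$.

**Assumption 2 (separation for attribution).** Almost surely under each of $A$ and $B$, $\frac1N\sum_n d^2(p_n^A,p_n^B)\ge\Delta$.

**Assumption 3 (entropy gap).** Almost surely under $B$, $|h_N(B,A)-h_N(A,A)|>\epsilon_2$.

Assumptions 1 and 3 follow RDT. Under Assumption 1, their Kullback–Leibler separation $\epsilon_1$ implies Assumption 2 with $\Delta=\epsilon_1/(4+2\log(1/\epsilon))$, because $D_{KL}\le(4+2\log(1/\epsilon))d^2$ (Yang and Barron 1998, Lemma 4).

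**Black-box access.** A query returns an independent next-token sample at a context of the auditor's choice. An *$m$-sample test* makes at most $m$ queries at each context. A *$Q$-budget test* makes at most $Q$ queries in total. Both may be randomized and adaptive, and may query contexts outside the text. They know the numerical parameters but nothing else about the models. In detection, only $A$ can be queried. In attribution, both models can.

**Hypotheses.** A Type I error attributes text from $B$ to $A$. A Type II error fails to attribute $A$'s own text to $A$. Error probabilities are worst-case over all models satisfying Assumptions 1 and 3 for detection, and Assumption 2 for attribution.

**Parameters for detection.** Put
$$L=\log\frac1\epsilon,\qquad \Lambda=\log\frac e{K\epsilon},\qquad \gamma=\frac{\epsilon_2}{\Lambda},\qquad R=\frac K\gamma,\qquad N_0=\frac{L^2}{\epsilon_2^2}.$$
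Roughly, $\gamma$ is the fraction of floor-level tokens needed to create the gap. RDT's white-box guarantee becomes informative at lengths of order $N_0$.

A statement holds *for large parameters* if it holds whenever $K$, $1/\gamma$, and $\Lambda/\log(1/\gamma)$ exceed a constant. That constant depends only on the accuracy $\eta$ in the statement, if there is one. For fixed $\epsilon_2$, the condition just means that $K$ and $1/(K\epsilon)$ are large. It implies
$$3\epsilon\le1/R,\qquad \Lambda\le L\le\Lambda(1+\log K),\qquad \gamma^{-2}\le N_0\le R^2. \tag{1}$$
Constants $c,C$ are positive and depend only on their subscripts.

## 4. Polynomial scores

With $r$ samples, the functions of a token's probability that can be estimated without bias from its count are the polynomials of degree at most $r$. We therefore enclose the logarithm between two polynomials. The enclosure must be valid at every token, since the source is unknown. It need only be tight on average under the evaluator.

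**Lemma 1.** *Let $K\epsilon\le1$, and let $D$ be an integer with $D^2\ge4K$. There are polynomials $P_-,P_+$ of degree less than $D$ such that, for $\epsilon\le x\le1$,*
$$P_-(x)\le\log\frac1x\le P_+(x),\qquad x\,\big(P_+(x)-P_-(x)\big)\le\frac{\Lambda}{D^2}.$$
*On $[0,1]$, both are bounded in absolute value by $\Lambda+2+2\log(4D^2)$.*

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $d\le r$, with $|P|\le M$ on $[0,1]$. There is a function $f$ on $\{0,\dots,r\}$ with $\mathbb E f(\mathrm{Bin}(r,x))=P(x)$ for all $x\in[0,1]$. If $0<\delta\le1/4$ and $r\ge d/\delta$, then*
$$\max|f|\le\frac{2M}{\sqrt\delta}\exp\Big((1+2\delta)\frac{d^2}{2r}\Big).$$

*Proof.* See Appendix A for both lemmas.

Summed over the vocabulary, the loss in Lemma 1 is at most $\epsilon_2R/D^2$. Degree just above $\sqrt R$ therefore preserves part of the gap. By Lemma 2, the squared size of the resulting estimator is about $e^{R/m}$, and this determines the text length.

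## 5. Statistical tests

### 5.1. Attribution between two models

Given a budget $Q$, put $m=\lceil8K/\Delta\rceil$. Choose a uniformly random set $I$ of $\min\{N,\lfloor Q/2m\rfloor\}$ positions. At each $n\in I$, draw $m$ samples from each model. Let $a_n$ and $b_n$ be the numbers of samples from $A$ and $B$ that equal $Y_n$. Attribute the text to $A$ if
$$\sum_{n\in I}\log\frac{a_n+1}{b_n+1}>0.$$
This is RDT's empirical likelihood comparison with add-one smoothing.

**Theorem 1.** *Suppose Assumption 2 holds.*

*(a) Both errors of this test are at most $3\exp\big(-\frac1{144}\min\{N\Delta,\,Q\Delta^2/K\}\big)$.*

*(b) Another test, using two samples per model and position, has both errors at most $\exp(-8N\Delta^4/(9K^2))$.*

*Proof.* See Appendix B.1.

### 5.2. Detection against an unknown source

Choose an integer $D$ with $\sqrt R<D\le m$. Let $f_\pm$ be the estimators of $P_\pm$ from Lemma 2 with $r=m-1$. At position $n$, draw one reference token $Y_n'$ and $m-1$ further samples from $p_n^A$. Let $c_n(y)$ count the further samples equal to $y$, and put
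$$T_n^\pm=f_\pm(c_n(Y_n))-f_\pm(c_n(Y_n')),\qquad \tau=\frac{\epsilon_2}2\Big(1-\frac R{D^2}\Big).$$
Attribute the text to $A$ if $\frac1N\sum_nT_n^+<\tau$ and $\frac1N\sum_nT_n^->-\tau$.

**Theorem 2.** *Fix $\eta\in(0,1)$. For large parameters, both errors of this test decay exponentially in $N$ whenever $m>\sqrt R$. If $m\ge C_\eta\sqrt R$, then for a suitable $D$ both errors are at most*
$$2\exp\Big(-c_\eta\,\frac N{N_0}\,e^{-(1+\eta)R/m}\Big).$$

*Proof.* See Appendix B.2.

**Managerial implications.** About $R$ samples per token give the order of the white-box guarantee, with no additive sampling error. Numerical precision enters this budget only logarithmically. Using a fraction $1/a$ of these samples multiplies the sufficient length by about $e^a$. If the competing model can be named and sampled, attribution tolerates a small per-token allowance far better.

## 6. Lower Bounds

The next theorem shows that both the exponent and the threshold in Theorem 2 are necessary.

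**Theorem 3.** *Fix $\eta\in(0,1)$. For large parameters and $N\ge N_0$, the two errors of every $m$-sample detection test sum to at least $1/2$ in each of the following cases:*

*(a) $m\ge C_\eta\sqrt R$ and $N\le\exp((1-\eta)R/m)$;*

*(b) $m\le c\sqrt R$, where $c>0$ is an absolute constant.*

*Proof.* See Appendix C.

In the hard instances, the log-perplexity of the text itself exceeds the evaluator's average entropy by more than $\epsilon_2$. An auditor with the probabilities would see the gap directly.

Let $N^*(m)$ be the least length such that, at every length from it onward, some $m$-sample detection test has both errors at most $1/8$.

**Corollary 1.** *Let $K$, $1/\gamma$, and $\Lambda/\log(1/\gamma)$ tend to infinity. Eventually, $N^*(m)$ is infinite for $m\le c\sqrt R$ and finite for $m>\sqrt R$. If $m/\sqrt R\to\infty$ and $R/(m\log N_0)\to\infty$, then*
$$\log N^*(m)=(1+o(1))\,\frac{K\log(e/(K\epsilon))}{\epsilon_2\,m}.$$

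*Proof.* Combine Theorems 2 and 3, taking $N=\lfloor e^{(1-\eta)R/m}\rfloor$ in Theorem 3(a), and let $\eta\to0$. ∎

For a fixed gap and $\epsilon=K^{-b}$ with fixed $b>1$, this range is $\sqrt R\ll m\ll R/\log\log K$.

An auditor might instead concentrate her queries on a few contexts. The total cost then remains at least linear in $K$.

**Proposition 1.** *(a) For large parameters, a $Q$-budget detection test with both errors at most $\alpha<1/2$ has $Q\ge\frac R6\log\frac{1-\alpha}\alpha$.*

*(b) If $K\ge2$ and $\Delta\le1/32$, the two errors of every $Q$-budget attribution test sum to at least*
$$\tfrac12\exp\big(-1024\min\{N\Delta,\,Q\Delta^2/K\}\big).$$

*Proof.* See Appendix D.

Part (b) matches Theorem 1(a) up to the constant in the exponent. Part (a) is within a factor $O(N_0)$ of the total used in Theorem 2 with $m=\lceil R\rceil$ and $N$ of order $N_0\log(1/\alpha)$, for $\alpha\le1/8$.

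## 7. Conclusion

In black-box detection, samples and text are exchanged according to $m\log N\approx R$. The exchange ends at order $\sqrt R$ samples per token. Attribution has no corresponding barrier, and a smoothed likelihood comparison uses its budget optimally up to constants.

These results are worst-case over evaluators, so a model with light tails may be cheaper to audit. They concern plain next-token samples, and interfaces with logit biases or adjustable temperature need a separate analysis. We have not determined the constant in the square-root threshold, nor closed the factor $N_0$ in the total detection budget.

## Appendix A. Polynomial score proofs

We use two classical inequalities (DeVore and Lorentz 1993, Chapter 4). Suppose $P$ has degree at most $d$ and $|P|\le M$ on $[0,1]$. Markov's inequality states that $|P'|\le2d^2M$ on $[0,1]$. Bernstein's inequality states that $|P(x)|\le Me^{du}$ for complex $x$ with $|x|+|1-x|=\cosh u$, $u\ge0$.

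### A.1. Proof of Lemma 1

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and let
$$W(x)=\frac{1-\mathsf T_D(1-2x)}{2D^2x}.$$
This polynomial has degree $D-1$. At $x=\sin^2\varphi$ it equals the Fejér kernel $(\sin D\varphi/(D\sin\varphi))^2$. Hence $0\le W\le1$ and $xW(x)\le D^{-2}$ on $[0,1]$.

The expansion $\mathsf T_D(1+u)=1+D^2u+D^2(D^2-1)u^2/6+\cdots$ has nonnegative coefficients. So $W(-s)\ge1+as$ for $s\ge0$, where $a=(D^2-1)/3\ge K$. For $0<x\le1$, define
$$J(x)=\int_0^\infty\frac{ds}{(x+s)W(-s)}.$$
Then
$$0\le J(x)\le\frac{\log(1/(ax))}{1-ax}\le1+\log_+\frac1{ax},$$
so $J(x)\le\Lambda$ for $x\ge\epsilon$. Put
$$P_-(x)=\log\frac1x-W(x)J(x)=\int_0^\infty\Big[\frac{W(-s)-W(x)}{(x+s)W(-s)}-\frac1{1+s}\Big]ds.$$
The integrand is a polynomial in $x$ of degree less than $D$, and so is the integral. With $P_+=P_-+\Lambda W$, both displayed claims of the lemma follow.

Finally, $-1\le P_-(x)\le\log(1/x)$ on $(0,1]$. Let $M=\max_{[0,1]}|P_-|$. Applying Markov's inequality on the subinterval $[0,1/(4D^2)]$ gives $M\le1+\log(4D^2)+M/2$. This proves the last claim. ∎

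### A.2. Proof of Lemma 2

Define $f$ by
$$(1+z)^rP\Big(\frac z{1+z}\Big)=\sum_{k=0}^r\binom rkf(k)z^k.$$
Substituting $z=x/(1-x)$ shows that $f$ is unbiased. Also $f(0)=P(0)$ and $f(r)=P(1)$.

For $0<k<r$, put $t=k/r$, $z=te^{i\varphi}/(1-t)$, and $b=|1-t+te^{i\varphi}|$. The point $x=z/(1+z)$ satisfies $|x|+|1-x|=1/b$. Write $1/b=\cosh u$. Cauchy's formula and Bernstein's inequality give
$$\binom rkt^k(1-t)^{r-k}|f(k)|\le\frac M{2\pi}\int_{-\pi}^{\pi}b^re^{du}\,d\varphi. \tag{2}$$

For $0\le v<1$,
$$\sup_u\,(vu-\log\cosh u)=\int_0^v\operatorname{artanh}w\,dw\le\frac{v^2}{2(1-v^2)}.$$
Taking $v=d/((1-\delta)r)\le\delta/(1-\delta)$ yields
$$b^{(1-\delta)r}e^{du}\le\exp\Big((1+2\delta)\frac{d^2}{2r}\Big).$$
Since $b^2=1-4t(1-t)\sin^2(\varphi/2)$, the remaining factor satisfies
$$\frac1{2\pi}\int_{-\pi}^\pi b^{\delta r}d\varphi\le\sqrt{\frac{\pi}{8\delta rt(1-t)}}.$$
The binomial probability in (2) is at least $(8rt(1-t))^{-1/2}$ (Cover and Thomas 2006, Lemma 17.5.1). The three bounds prove the lemma. ∎

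## Appendix B. Statistical test proofs

Samples at position $n$ depend only on the preceding tokens. We may therefore generate them along with the text. Write $\mathbb E_n$ for expectation given everything before position $n$.

### B.1. Proof of Theorem 1

Abbreviate $p=p_n^A$, $q=p_n^B$, and $d_n^2=d^2(p,q)$.

*Part (a).* Suppose $B$ generates the text, and put $u=K/m\le\Delta/8$. Jensen's inequality and $\mathbb E[(\mathrm{Bin}(m,x)+1)^{-1}]\le1/((m+1)x)$ give
$$\mathbb E_n\sqrt{\frac{a_n+1}{b_n+1}}\le\sum_y\sqrt{q(y)(p(y)+1/m)}=1+\frac u2-\frac12\big\|\sqrt q-\sqrt{p+1/m}\big\|_2^2.$$
Since $\|\sqrt{p+1/m}-\sqrt p\|_2^2\le u$, the squared norm in the display is at least $d_n^2-u$. The expectation is thus at most $\exp(u-d_n^2/2)$.

Conditional on $I$, the product of $\sqrt{(a_n+1)/(b_n+1)}\,e^{d_n^2/2-u}$ over $n\in I$ therefore has mean at most one. The probability that the score is nonnegative while $\sum_{n\in I}d_n^2\ge|I|\Delta/2$ is then at most $e^{-|I|\Delta/8}$.

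Conditional on the text, Chernoff's bound gives $\mathbb P(\sum_{n\in I}d_n^2<|I|\Delta/2)\le e^{-|I|\Delta/8}$. That bound applies to sampling without replacement by Hoeffding (1963, Theorem 4). Finally, $|I|\Delta\ge\min\{N\Delta,\,Q\Delta^2/(18K)-1\}$. The other error is symmetric.

*Part (b).* Draw $U,U'\sim p$ and $V,V'\sim q$. Use the sign of the sum over positions of
$$\mathbf 1\{U=Y_n\}-\mathbf 1\{V=Y_n\}-\tfrac12\big(\mathbf 1\{U=U'\}-\mathbf 1\{V=V'\}\big).$$
Each term lies in $[-3/2,3/2]$. Its conditional mean is $\frac12\|p-q\|_2^2$ under $A$, and the negative of this under $B$. Now $\frac12\|p-q\|_2^2\ge2d_n^4/K$, whose average is at least $2\Delta^2/K$. The Azuma–Hoeffding inequality finishes the proof. ∎

### B.2. Proof of Theorem 2

Write $p=p_n^A$, and let $q$ be the generator's next-token distribution. Then
$$\mathbb E_nT_n^\pm=\sum_y(q(y)-p(y))P_\pm(p(y)),$$
which is zero when $A$ generates the text. Otherwise, let $G_n=\sum_y(q(y)-p(y))\log(1/p(y))$. Lemma 1 gives
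$$\mathbb E_nT_n^+\ge G_n-\epsilon_2R/D^2,\qquad \mathbb E_nT_n^-\le G_n+\epsilon_2R/D^2.$$
By Assumption 3, on almost every path either the average of $\mathbb E_nT_n^+$ exceeds $2\tau$, or the average of $\mathbb E_nT_n^-$ is below $-2\tau$.

Under either hypothesis, an error thus requires one of two martingales to deviate by $N\tau$ in a specified direction. Let $F=\max|f_\pm|$. By Azuma–Hoeffding, each error is at most $2\exp(-N\tau^2/(8F^2))$. This proves the first claim.

For the second, take $D=\lceil\sqrt{(1+\delta)R}\,\rceil$ and $m\ge1+D/\delta$. Then $\tau\ge\delta\epsilon_2/4$. Lemmas 1 and 2, together with (1), give
$$F^2\le C_\delta L^2\exp\big((1+O(\delta))R/m\big).$$
Choose $\delta$ to be a small multiple of $\eta$. ∎

## Appendix C. Proof of Theorem 3

We first construct two laws for a single position that look almost identical to the auditor (C.1). Placing independent copies along a text proves part (a) (C.2). A small correction makes the observations exactly identical in law, which proves part (b) (C.3).

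Call a pair $(p,y)$ *admissible* if $p(y)>0$ and every positive entry of the distribution $p$ is at least $\epsilon$. Its gap is
$$\Gamma=\log\frac1{p(y)}-H(p),$$
where $H$ denotes entropy. Note that $|\Gamma|\le L$. The *observation* of a pair consists of $y$ and $m$ independent samples from $p$.

### C.1. One position

**Lemma 3.** *For $\eta\in(0,1)$ there are $\delta>0$ and $C_\eta$ such that the following holds for large parameters. Suppose $m\ge C_\eta\sqrt R$ and $M:=e^{(1-\eta)R/m}\ge N_0$. Then there are laws $\Pi_A,\Pi_B$ on admissible pairs, with observation laws $O_A,O_B$, such that:*

*(i) under $\Pi_A$, the conditional law of $y$ given $p$ is $p$;*

*(ii) $\mathbb E_B\Gamma\ge(1+\delta)\epsilon_2$ and $\mathbb E_B\Gamma^2\le C_\eta\gamma L^2$;*

*(iii) $\mathrm{TV}(O_A^{\otimes n},O_B^{\otimes n})\le\frac14\sqrt{n/M}$ for $1\le n\le M$.*

*Proof.* Take $\delta$ to be a small multiple of $\eta$, and $C_\eta\ge3/\delta$. By (1), $R/m\ge2\log(1/\gamma)$, so $R/m$ is as large as we wish.

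*Step 1: two measures on token weights.* Put
$$\lambda=(1+\delta)m,\quad s=\delta\lambda,\quad g=(1+3\delta)\gamma,$$
$$x_0=\frac{g(\pi^2/4+2\delta)}{K-1},\qquad V=\frac{\pi-2\delta}{4(1+\delta)\lambda x_0}.$$
Then $x_0=(1+O(\delta))\pi^2/(4R)$. Moreover, $3\epsilon\le x_0/2$, $\lambda x_0\le1$, and $V\ge1$. Define the entire functions
$$x(z)=3\epsilon+x_0z^2,\qquad w(z)=\Big(\frac{\sin\delta z}{\delta z}\Big)^2e^{-sx_0z^2}.$$
Let $\nu_{\rm odd}$ place mass $gw(j)$ at $x(j)$ for each odd $j\in\mathbb Z$, and define $\nu_{\rm even}$ likewise. In particular, $\nu_{\rm even}$ has mass $g$ at the weight $3\epsilon$.

Let $\kappa$ be the image, under $t\mapsto|x(t+iV)|$, of the measure
$$\frac{\delta g\,e^{-sx_0(t^2+V^2)}}{\pi(1+t^2)}\,dt\quad\text{on }\mathbb R.$$
It has mass at most $\delta g$ and is supported on $[x_0/2,\infty)$. Set
$$\nu_A=\nu_{\rm odd}+\kappa,\qquad \nu_B=\nu_{\rm even}+\kappa,$$
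with total masses $\mu_A,\mu_B$. Since $\sum_{j\text{ odd}}j^{-2}=\pi^2/4$,
$$\int\frac{\nu_A(dx)}x\le K-1. \tag{3}$$
The damping factors in $w$ and $\kappa$ cancel $e^{sx}$ up to a factor $e^{3s\epsilon}\le e$. Hence, for $\ast\in\{A,B\}$,
$$\mu_\ast\le\int e^{sx}\,\nu_\ast(dx)\le C_\delta\gamma\le\tfrac12,\qquad \int x\,\nu_\ast(dx)\le\frac{C_\delta\gamma}m. \tag{4}$$

*Step 2: their Poisson mixtures are close.* Write $\phi_k(x)=e^{-\lambda x}(\lambda x)^k/k!$. For $z=t+iv$, we have $|x(z)|-\operatorname{Re}x(z)\le2x_0v^2$. Therefore
$$|\phi_k(x(z))|\le e^{2\lambda x_0v^2}\phi_k(|x(z)|).$$
The entire function $G_k(z)=w(z)\phi_k(x(z))$ is thus $O(t^{-2})$ in the strip $|v|\le V$. Applying the residue theorem to $\pi G_k(z)/\sin\pi z$ on this strip gives
$$\Big|\sum_{j\in\mathbb Z}(-1)^jG_k(j)\Big|\le\frac1{\sinh\pi V}\int_{\mathbb R}|G_k(t+iV)|\,dt.$$
We also have $\sinh\pi V\ge e^{\pi V}/3$ and
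$$|w(t+iV)|\le\frac{e^{2\delta V+sx_0(V^2-t^2)}}{\delta^2(1+t^2)}.$$
Comparison with the definition of $\kappa$ now shows that, for every $k\ge0$,
$$\Big|\int\phi_k\,d\nu_B-\int\phi_k\,d\nu_A\Big|\le\theta\int\phi_k\,d\kappa, \tag{5}$$
where
$$\theta=\frac{3\pi}{\delta^3}\,e^{-(\pi-2\delta)V+2(1+\delta)\lambda x_0V^2}=\frac{3\pi}{\delta^3}\exp\Big(-(1-O(\delta))\frac R{2m}\Big).$$
Since $\delta$ is a small multiple of $\eta$ and $R/m$ is large, $\theta^2\le1/(64M)$. Summing (5) over $k$ gives $|\mu_B-\mu_A|\le\theta g$.

*Step 3: the two laws.* Label the tokens $0,\dots,K-1$. Let $\rho(dx)=\nu_A(dx)/((K-1)x)$ on $x>0$. By (3), adding an atom at zero makes $\rho$ a probability measure.

Set $X_0=1$, and draw $X_1,\dots,X_{K-1}$ independently from $\rho$. Under $\Pi_\ast$, with probability $\mu_\ast/(1+\mu_A)$, choose $y$ uniformly in $\{1,\dots,K-1\}$ and redraw $X_y$ from $\nu_\ast/\mu_\ast$. Otherwise set $y=0$.

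Let $Z=\sum_iX_i$. If $Z\le3$, output $(X/Z,y)$. If $Z>3$, output the point mass at token $0$ together with the token $0$. Positive weights are at least $3\epsilon$, so the output is admissible.

For $\ast=A$, the joint law of $(X,y)$ is
$$\frac{X_y}{1+\mu_A}\,\rho^{\otimes(K-1)}(dX).$$
So $y$ has conditional law $X/Z$. The event $Z>3$ depends only on $X$, and (i) follows.

For the weights before redrawing, (4) gives
$$\mathbb E\exp\Big(s\sum_{i\ge1}X_i\Big)\le\exp\Big(\int\frac{e^{sx}-1}x\,\nu_A(dx)\Big)\le e^{s/2}.$$
Let $\mathcal E$ be the event that these weights sum to more than $1$, or that a redrawn weight exceeds $1$. Outside $\mathcal E$, we have $Z\le3$ both before and after redrawing. Under either law,
$$\mathbb P(\mathcal E)\le2e^{-s/2}\le2/R. \tag{6}$$

*Step 4: proof of (iii).* Before the replacement on $\{Z>3\}$, consider observing $y$ and conditionally independent counts $\mathrm{Poi}(\lambda X_i)$. Given $y$, the counts are independent. Only the count of a redrawn token has different laws in the two experiments.

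By (5) and $\nu_A\ge\kappa$, the chi-square divergence of the $B$-experiment from the $A$-experiment is
$$\frac1{1+\mu_A}\Big[(\mu_B-\mu_A)^2+\sum_k\frac{\big(\int\phi_k\,d\nu_B-\int\phi_k\,d\nu_A\big)^2}{\int\phi_k\,d\nu_A}\Big]\le\theta^2.$$
The common component $\kappa$ is what yields $\theta^2$ here rather than $\theta$. By Pinsker's inequality, the $n$-fold products differ by at most $\theta\sqrt n$ in total variation.

List the counted tokens in random order and keep the first $m$. If at least $m$ are present, they are independent samples from $X/Z$. Since $Z\ge1$, fewer are present with probability at most $e^{-\delta^2m/4}$. Including (6), we obtain
$$\mathrm{TV}(O_A^{\otimes n},O_B^{\otimes n})\le\theta\sqrt n+6ne^{-\delta^2m/4}.$$
Because $\delta^2m/4\ge2R/m$, each term is at most $\frac18\sqrt{n/M}$ for $n\le M$.

*Step 5: proof of (ii).* Define
$$\Phi(X)=\frac{\mathbf 1\{Z\le3\}}Z\sum_iX_i\log\frac1{X_i}.$$
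Then $\Gamma=\mathbf 1\{Z\le3\}\log(1/X_y)-\Phi(X)$, and $|\Phi|\le L\min\{1,Z-1\}$.

Outside $\mathcal E$, replacing one weight $x$ by $x'$ changes $\Phi$ by at most $2L(x+x')$. The replaced weight has mean $\mu_A/(K-1)$. Using (4), (6), and $m\ge\sqrt K$, we find that redrawing changes $\mathbb E\Phi$ by $O_\delta(\gamma L/\sqrt K)$ under either law. Since $|\log x|\le L+x$ for $x\ge\epsilon$, dropping the indicator from the first term of $\Gamma$ costs the same order.

By (i), $\mathbb E_A\Gamma=0$. Subtracting this identity gives
$$\mathbb E_B\Gamma=\frac1{1+\mu_A}\int\log\frac1x\,d(\nu_{\rm even}-\nu_{\rm odd})+O_\delta\Big(\frac{\gamma L}{\sqrt K}\Big).$$
The integral equals
$$(\mu_B-\mu_A)\log\frac1{x_0}+g\log\frac{x_0}{3\epsilon}+g\sum_{j\ne0}(-1)^jw(j)\log\frac{x_0}{x(j)}.$$

The first term has absolute value at most $\theta gL\le g\epsilon_2$, because $M\ge N_0$. The second is at least $g(\Lambda-\log(1/\gamma)-2)$. The third has absolute value at most $g\sum_{j\ne0}(\delta j)^{-2}\log(1+j^2)\le C_\delta g$.

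The leading contribution is $g\Lambda=(1+3\delta)\epsilon_2$. By (1) and (4), all other contributions are arbitrarily small multiples of $\epsilon_2$ for large parameters. Hence $\mathbb E_B\Gamma\ge(1+\delta)\epsilon_2$.

When no weight is redrawn, $|\Gamma|\le L(Z-1)$. Therefore
$$\mathbb E_B\Gamma^2\le L\,\mathbb E_B|\Gamma|\le L^2(\mu_A+\mu_B)\le C_\eta\gamma L^2.\qquad∎$$

### C.2. Proof of part (a)

In the first experiment, draw an independent pair $(p,y)\sim\Pi_A$ at every context. The distributions $p$ define the evaluator $A$. Following the tokens $y$ from the empty context defines the text. By (i), conditional on $A$, this text has law $A$.

In the second experiment, build the text from $N$ independent pairs drawn from $\Pi_B$. Their distributions define $A$ along the text. At all other contexts, draw independent distributions from the marginal of $\Pi_A$. Let $B$ emit this text with probability one and agree with $A$ at other contexts.

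Assumption 1 holds in both experiments. In the second,
$$h_N(B,A)-h_N(A,A)=\frac1N\sum_n\Gamma_n.$$
By (ii), $N\ge N_0$, and Chebyshev's inequality, Assumption 3 fails with probability at most $C_\eta\gamma/\delta^2\le1/4$.

Give the auditor $m$ samples at every context, from which she can simulate any $m$-sample test. Given the observations along the text, the samples elsewhere have the same law in both experiments. The total variation distance between her two views is therefore $\mathrm{TV}(O_A^{\otimes N},O_B^{\otimes N})\le1/4$.

Let $\alpha$ and $\beta$ be her worst-case Type I and Type II errors. She answers "$A$" with probability at least $1-\beta$ in the first experiment, and at most $\alpha+1/4$ in the second. Hence $\alpha+\beta\ge1/2$. ∎

### C.3. Proof of part (b)

Apply Lemma 3 with $\eta=1/2$ and sample size $m_1=\lceil C_{1/2}\sqrt R\,\rceil$. Its hypothesis holds because $M\ge e^{c_1\sqrt R}\ge R^2\ge N_0$, with $c_1$ absolute.

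Now let $m\le c\sqrt R\le m_1$, and let $O_A,O_B$ denote the observation laws with only $m$ samples. Discarding samples cannot increase total variation, so $\|O_B-O_A\|_1\le M^{-1/2}$.

Write $\mathbf e_y$ for the point mass at $y$. For any tokens $y,s_1,\dots,s_m$, inclusion–exclusion gives the polarization identity
$$\sum_{\sigma\in S_m}\mathbf e_{s_{\sigma(1)}}\otimes\cdots\otimes\mathbf e_{s_{\sigma(m)}}=\sum_{I\subseteq[m]}(-1)^{m-|I|}\Big(\mathbf e_y+\sum_{i\in I}\mathbf e_{s_i}\Big)^{\otimes m}.$$
The signed measure $O_B-O_A$ is symmetric in the samples. Apply the identity to each of its symmetrized atoms, and normalize each vector in parentheses. This yields a finite representation
$$O_B-O_A=\sum_ta_t\,\mathbf e_{y_t}\otimes p_t^{\otimes m},\qquad \sum_t|a_t|\le\frac{2^m(m+1)^m}{m!\,\sqrt M}\le\frac{e(2e)^m}{\sqrt M}.$$
Each $p_t$ is a distribution whose positive entries, including $p_t(y_t)$, are at least $1/(m+1)\ge\epsilon$. Comparing total masses gives $\sum_ta_t=0$.

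Define a measure $J_A$ on admissible pairs by giving $(p_t,y)$ the mass $(m+1)|a_t|\,p_t(y)$, for every $t$ and $y$. Obtain $J_B$ from $J_A$ by subtracting $a_t$ at $(p_t,y_t)$ for every $t$. Both measures are nonnegative, and both have mass
$$\omega=(m+1)\sum_t|a_t|.$$
If $c$ is small enough in terms of $c_1$, then $\omega\le R^{-2}$ for large parameters.

Put $\Pi_\ast'=(\Pi_\ast+J_\ast)/(1+\omega)$. By construction, $\Pi_A'$ and $\Pi_B'$ have exactly the same observation law, and $\Pi_A'$ satisfies (i). Since $L\le R\epsilon_2$, under $\Pi_B'$ we have
$$\mathbb E\Gamma\ge(1+\delta)\epsilon_2-2\omega L\ge(1+\delta/2)\epsilon_2,\qquad \mathbb E\Gamma^2\le(C_{1/2}+1)\gamma L^2.$$
The argument of C.2 now applies to $\Pi_A',\Pi_B'$ for every $N\ge N_0$, with total variation distance zero. ∎

## Appendix D. Proof of Proposition 1

*Part (a).* Put $\mu=2\gamma$ and $x=\mu/(K-1)\le3/R$. In the first experiment, at every context, $A$ gives probability $1-\mu$ to token $0$ and $x$ to each other token. The text comes from $A$.

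In the second experiment, choose a nonzero token $z$ uniformly and independently at each context. Lower its probability under $A$ to $\epsilon$, and give the difference to token $0$. The source $B$ emits $z$ with probability $\mu$ and token $0$ otherwise. Its gap at every context is at least
$$(\mu-\epsilon)\log(x/\epsilon)\ge(2\gamma-\epsilon)\big(\Lambda-1-\log(1/\gamma)\big)>\epsilon_2.$$

The text has the same marginal law in both experiments. Whatever the tokens $z$, each query answer is at most $1+2x\le e^{6/R}$ times as likely in the second experiment as in the first. Applied to the answer "not $A$", this gives $1-\alpha\le e^{6Q/R}\alpha$.

*Part (b).* Let $K'=2\lfloor K/2\rfloor$ and $s=\sqrt{8\Delta}\le1/2$. Let $B$ be uniform on $K'$ tokens, grouped into pairs. Independently for each context and pair, $A$ assigns the probabilities $(1\pm s)/K'$ in random order. Then $d^2(p_n^A,p_n^B)\ge s^2/8=\Delta$.

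Let $\sigma_n\in\{-1,1\}$ be the sign attached to $Y_n$ at its context. When $B$ generates the text, these signs are independent and uniform given the text. The likelihood of the query answers factorizes, so the signs remain independent given the auditor's transcript. Let $M_n$ be their final posterior means.

The likelihood ratio of the transcript under generator $A$, relative to generator $B$, is
$$\mathbb E_B\Big[\prod_n(1+s\sigma_n)\,\Big|\,\text{transcript}\Big]=\prod_n(1+sM_n).$$
Since $\mathbb E_BM_n=0$ and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, the divergence of the $B$-transcript from the $A$-transcript satisfies
$$D_{KL}\le s^2\sum_n\mathbb E_BM_n^2.$$

Each posterior mean is a martingale starting at zero. A query changes at most one of them, does so with probability at most $2/K'$, and moves it by at most $2s$. Hence $\sum_n\mathbb E_BM_n^2\le\min\{N,\,16Qs^2/K\}$, and
$$D_{KL}\le1024\min\{N\Delta,\,Q\Delta^2/K\}.$$
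By the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6), the two errors sum to at least $\frac12e^{-D_{KL}}$. ∎
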